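\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Open problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\VC}{VC}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\Fold}{\mathfrak{F}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Residual Fold Suppression in Higher Dimensions:}\\
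A Quasi-Polynomial Law for Stable Piecewise Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A piecewise linear network of fixed width can have a number of linear regions exponential in its depth $L$. We determine how much of this survives in a residual network on $\R^n$, $n\ge2$, whose branches have Lipschitz constant at most $c/L$. The setting covers residual KANs with linear splines and ReLU residual networks.

First, for every fixed $c>0$ and a fixed number of knots per layer, the maximal number of linear regions is
\[
2^{(1+o(1))(\log_2L)^n/n!}.
\]
The same formula gives the maximal number of connected components of a level set on a cube. For general $c$, the logarithm of either maximum has order $c+(\log L)^n$. This settles the piecewise linear case of Tankman's problem on folds in several dimensions.

Second, the upper bound is a theorem about arbitrary compositions of piecewise affine homeomorphisms. It requires only a bound on the condition numbers of the partial compositions.

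Finally, we show that a fixed budget lowers the VC dimension from order $L^2$ to between $L(\log L)^n$ and $L(\log L)^{n+1}$, up to constants. It also allows the network to be rewritten exactly at constant depth with quasi-polynomial width, and that width is necessary.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

\subsection{An injective network can still multiply folds}

Let $Z_X(t)=\dist(Xt,2\mathbb Z)$ be the zigzag with $X$ monotone pieces on $[0,1]$. The identity $Z_Y\circ Z_X=Z_{XY}$ is the standard reason why depth creates exponentially many pieces \cite{Montufar,Telgarsky}. A residual layer $\id+w$ with $\Lip(w)<1$ is injective, so on the line it cannot use this identity. Tankman \cite[Theorem~9.1]{Tankman} deduces that the level sets of a one-dimensional residual spline network have a size bounded independently of depth, and asks what happens on a cube \cite[Open problem~11.4]{Tankman}.

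In the plane the identity becomes available again. Put
\[
U(x,y)=\bigl(x,\ y+\eta Z_X(x)\bigr),\qquad
S(x,y)=\bigl(x,\ y+\eta\zeta Z_Y(y/\eta)\bigr).
\]
For small $\eta,\zeta>0$ both maps are as close to the identity in Lipschitz norm as we like, and yet
\[
U^{-1}\circ S\circ U\,(x,0)=\bigl(x,\ \eta\zeta Z_{XY}(x)\bigr).
\]
The multiplication has a cost. The new zigzag is much smaller than the old one, and becomes visible only when the old one has been removed. Here it is removed by running $U$ backwards, which doubles the depth. Two questions follow.

\medskip
\noindent\textbf{Q1 (construction).} How many folds can $L$ stable layers produce in dimension $n$?

\noindent\textbf{Q2 (obstruction).} Can a better construction avoid the doubling and recover exponential growth?
\medskip

The answer to Q2 is no. The example, iterated over all $n$ coordinates, is optimal up to a factor $1+o(1)$ in the exponent.

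\subsection{Two counting quantities}

Let $\Hcal_n(L,G,c)$ be the class of compositions of $L$ residual KAN layers on $\R^n$ whose edges are piecewise linear with at most $G$ pieces and whose branches have Lipschitz constant at most $c/L$ (Definition~\ref{def:net}).

The \emph{region count} $\Reg_n(L,G,c)$ is the least $N$ such that, for every $H$ in the class, $\R^n$ is covered by $N$ convex polyhedra on each of which $H$ is affine. The \emph{fold count} is
\[
\Fold_n(L,G,c):=\max\ b_0\bigl(\{x\in[0,1]^n:\ P(H(x))=0\}\bigr),
\]
where $b_0$ is the number of connected components, $H$ runs over the class, and $P$ runs over affine functions. A level set meets each polyhedron of a cover in a convex set, so
\begin{equation}\label{eq:FR}
\Fold_n\le\Reg_n .
\end{equation}
We bound the larger quantity from above and the smaller one from below. Logarithms are to base $2$ throughout.

\subsection{Results}

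\textbf{A. The growth law} (Theorem~\ref{thm:law}). For fixed $n\ge2$ and $c>0$, as $L\to\infty$ and uniformly in $G\ge2$,
\[
\log\Fold_n\ \sim\ \log\Reg_n\ \sim\ \frac{(\log L)^n}{n!}+\frac{(\log L)^{n-1}}{(n-1)!}\log G .
\]
Uniformly in $0<c\le L/2$, both logarithms have order $c+(\log L)^{n-1}\log(LG)$.

\medskip\noindent
\textbf{B. Well-conditioned compositions have few pieces} (Theorem~\ref{thm:upper}). Compose $L$ homeomorphisms of $\R^n$, each affine off $q$ hyperplanes. If every partial composition has condition number at most $K$, the number $N$ of affine pieces satisfies
\[
\log N\le\frac{(\log L)^n}{n!}+O_n\bigl((\log L)^{n-1}\log(2qK)\bigr).
\]
The layers need not be additive or close to the identity.

\medskip\noindent
\textbf{C. Nearly linear capacity} (Theorem~\ref{thm:vc}). For fixed $n,G,c$, the classifiers $\{P\circ H>0\}$ satisfy
\[
L(\log L)^n\ \lesssim\ \VC\ \lesssim\ L(\log L)^{n+1},
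\]
although the parameters are real numbers of unlimited precision.

\medskip
Section~\ref{sec:law} also derives consequences for the scaling of the branches, for growing width, and for depth separation. All the upper bounds concern piecewise linear layers. For splines of higher degree we prove only the quasi-polynomial lower bound.

\subsection{What is new and what is borrowed}

We claim A, B and C as new. The main new step is Lemma~\ref{lem:doubling}. It counts the cells that stay close to a given $k$-dimensional simplex, and shows that doubling the depth multiplies this count by little more than the corresponding count in dimension $k+1$. The estimate is independent of the size and shape of the simplex, so it also applies to arbitrarily thin cells.

Several ideas come from elsewhere. The pattern ``compute, use, uncompute'' is Bennett's \cite{Bennett}, and our lower-bound recursion is a relative of those for his pebble game \cite{Knill}. Quasi-polynomial growth produced by halving is familiar from parametric shortest paths \cite{Gusfield,Carstensen}. Charging an intersecting pair to its smaller member is a standard device for low-density scenes in computational geometry \cite{deBerg}. Proposition~\ref{prop:horseshoe} uses the usual horseshoe of a Lozi-type map \cite{Lozi}. The VC upper bound refines parameter space in stages, as in \cite{BHLM}; here there are only about $\log L$ stages.

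\subsection{Relation to earlier work}

The budget, the envelope matrices and the question about folds are taken from \cite{Tankman}. Residual blocks with contractive branches are the invertible residual networks of \cite{Behrmann}.

Without constraints, the worst-case number of linear regions is exponential in the depth \cite{Montufar,Telgarsky,Serra}. The VC dimension at a sufficiently large fixed width has order $L^2$, by bit extraction \cite{BHLM,DHP}. Hanin and Rolnick \cite{HaninRolnick} obtain much smaller region counts on average over random weights. Our bounds hold for every admissible choice of weights.

The closest upper bounds we know belong to dynamics. Buzzi \cite{Buzzi} proved that piecewise isometries have zero entropy. Kruglikov and Rypdal \cite{KR} bound the exponential growth rate of the multiplicity of a piecewise affine map by the spread of its expansion rates. These results allow discontinuities, which we do not. They concern exponential rates for the iterates of one fixed map, and they are the precedent for our term linear in $c$. They do not describe growth below the exponential scale. We know of no earlier subexponential worst-case bound for the class $\Hcal_n$, $n\ge2$, and of no earlier superpolynomial lower bound at fixed $c$.

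\section{Setting and conventions}
\label{sec:setting}

\subsection{Residual networks}

Unless stated otherwise, $n\ge2$, $G\ge2$ and $0<c\le L/2$. We write $|\cdot|$ for the Euclidean norm, $\Lip$ for Euclidean Lipschitz constants, and $\Lip_\infty$ for those in the maximum norm.

\begin{definition}[Residual layer and budget]\label{def:net}
A \emph{residual KAN layer} is a map $h=\id+w$ of $\R^n$ with
\[
w(x)_j=\sum_{i=1}^nw_{ji}(x_i),
\]
where each edge $w_{ji}:\R\to\R$ is continuous and piecewise linear with at most $G$ pieces. The knots are free. The class $\Hcal_n(L,G,c)$ consists of the compositions of $L$ such layers, each satisfying
\[
\max_j\sum_i\Lip(w_{ji})\le c/L .
\]
\end{definition}

The left-hand side is the $\ell^\infty$ operator norm of the envelope matrix of $w$, and it bounds $\Lip_\infty(w)$. By the contraction principle each layer is a homeomorphism, with
\begin{equation}\label{eq:bilip}
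\Lip_\infty(h)\,\Lip_\infty(h^{-1})\le\frac{1+c/L}{1-c/L}\le e^{3c/L}\le2^{5c/L}.
\end{equation}
Shorter compositions can be padded with identity layers. The class is invariant under conjugation by translations and dilations, so any axis-parallel cube gives the same value of $\Fold_n$.

\subsection{Chains, windows and cells}

\begin{definition}[Chain]
A \emph{chain with $q$ hinges} is a sequence $h_0,\dots,h_{L-1}$ of bi-Lipschitz homeomorphisms of $\R^n$, each equipped with at most $q$ hyperplanes, called its \emph{hinges}. The components of the complement of the hinges of $h_\ell$ are its \emph{chambers}, and $h_\ell$ is required to be affine on each of them. For $a\le b$ put
\[
H_{a,b}=h_{b-1}\circ\cdots\circ h_a,\qquad H_{b,a}=H_{a,b}^{-1},
\]
and define the \emph{condition number} $\chi(a,b)=\chi(b,a)=\Lip(H_{a,b})\Lip(H_{b,a})$.
\end{definition}

\begin{definition}[Cell]
A \emph{window} is an interval of integers $[a,b]\subset[0,L]$; its length is $b-a$. A \emph{cell} $C$ of the window is a choice of a chamber $V_\ell$ of $h_\ell$ for each $a\le\ell<b$, such that the sets
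\[
C(t):=\bigcap_{a\le\ell<b}H_{\ell,t}(V_\ell),\qquad t\in[a,b],
\]
are nonempty. We call $C(t)$ the cell \emph{at time $t$}. A window of length zero has the single cell $\R^n$.
\end{definition}

\begin{lemma}[Structure of cells]\label{lem:cells}
Let $t,t'\in[a,b]$.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item The sets $C(t)$ are pairwise disjoint open convex polyhedra whose closures cover $\R^n$. The map $H_{t,t'}$ is affine on $C(t)$ and carries it onto $C(t')$.
\item The sets $C(t)$ are exactly the nonempty intersections $A(t)\cap B(t)$, where $A$ is a cell of $[a,t]$ and $B$ is a cell of $[t,b]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Disjointness, the relation $H_{t,t'}C(t)=C(t')$ and (ii) follow from the definition. Suppose the first few chambers define an open convex polyhedron at time $a$ on which $H_{a,\ell}$ is affine. The condition $H_{a,\ell}(x)\in V_\ell$ cuts it by strict linear inequalities, and $H_{a,\ell+1}$ is affine on the result. By induction $C(a)$ is an open convex polyhedron on which every $H_{a,t}$ is an injective affine map. This gives the claims at all times. The complement of the union of the cells is a finite union of images of hyperplanes under homeomorphisms of $\R^n$, and is therefore nowhere dense.
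\end{proof}

\section{Simplices and gates}
\label{sec:gates}

In this section and the next, $\eps:=1/(4n)$. For a tuple $v=(v_0,\dots,v_k)$ of points of $\R^n$, with $1\le k\le n-1$, put $\|v\|=\max_i|v_i|$ and define its \emph{thickness}
\[
\sigma(v):=\min\Bigl\{\Bigl|\sum_ia_iv_i\Bigr|:\ \sum_ia_i=0,\ \sum_i|a_i|=1\Bigr\}.
\]
We call $v$ a \emph{$k$-simplex} if $\sigma(v)>0$. Its diameter may be arbitrarily large compared with its thickness. We use the same formula for $\sigma$ when $k=n$. Thickness has the two properties
\begin{equation}\label{eq:thick}
|\sigma(u)-\sigma(v)|\le\|u-v\|,\qquad
\sigma(Tv)\ge\frac{\sigma(v)}{\Lip(T^{-1})},
\end{equation}
the second for any bi-Lipschitz map $T$ that is affine on the convex hull of $v$. The first is the triangle inequality. The second holds because each vector $\sum a_iv_i$ in the definition is half the difference of two points of that hull.

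\begin{definition}[Following a simplex; gates]
A convex set \emph{follows} the $k$-simplex $v$ if it meets each of the closed balls of radius $\eps\sigma(v)$ about $v_0,\dots,v_k$.

Let $v_i'$ be the midpoint between $v_i$ and the barycentre of $v$. The \emph{gate} $\Pi_i$ is the closed $(n-k)$-dimensional disc of radius $\eps\sigma(v)$, centred at $v_i'$ and orthogonal to the affine hull of $v$.
\end{definition}

\begin{lemma}[Gates]\label{lem:gates}
Let $v$ be a $k$-simplex, $1\le k\le n-1$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item A convex set that follows $v$ meets every gate.
\item Let $b_i\in\Pi_i$ for $0\le i\le k$, and let $b_{k+1}\in\Pi_s$ for some $s$, with $|b_{k+1}-b_s|=\tau>0$. Then $\sigma(b_0,\dots,b_{k+1})\ge\tau/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\sigma=\sigma(v)$, and let $\pi$ be the orthogonal projection onto the affine hull of $v$.

(a) Choose points $u_j$ in the set with $|u_j-v_j|\le\eps\sigma$. Write
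\[
\pi u_j-v_j=\sum_lE_{lj}v_l,\qquad\sum_lE_{lj}=0 .
\]
By the definition of thickness, $\sum_l|E_{lj}|\le\eps$ for each $j$. Let $\mu$ be the vector of barycentric coordinates of $v_i'$. Its entries are at least $1/(2n)$. The vector $a=(I+E)^{-1}\mu$ has sum $1$ and satisfies
\[
\|a-\mu\|_1\le\frac{\eps}{1-\eps}\le\frac1{2n},
\]
so $a\ge0$. Hence $u=\sum a_ju_j$ belongs to the convex set. It satisfies $\pi u=v_i'$ and $|u-\pi u|\le\eps\sigma$, so $u\in\Pi_i$.

(b) Let $\sum_{i\le k+1}a_i=0$ and $\sum_{i\le k+1}|a_i|=1$. Then
\[
z:=\sum_{i\le k+1}a_ib_i=\sum_{i\le k}\tilde a_ib_i+a_{k+1}(b_{k+1}-b_s),
\]
where $\tilde a_s=a_s+a_{k+1}$ and $\tilde a_i=a_i$ otherwise. The component of $z$ parallel to the hull of $v$ is $\frac12\sum\tilde a_iv_i$. Since $\tau\le2\eps\sigma$, this gives
\[
\|\tilde a\|_1\le2|z|/\sigma\le4\eps|z|/\tau .
\]
The orthogonal component gives
\[
|a_{k+1}|\,\tau\le|z|+\eps\sigma\|\tilde a\|_1\le(1+2\eps)|z| .
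\]
Therefore $1\le\|\tilde a\|_1+2|a_{k+1}|\le(2+8\eps)|z|/\tau\le3|z|/\tau$.
\end{proof}

\begin{lemma}[Grouping]\label{lem:group}
Let $k\le n-1$. A finite family of $(k+1)$-tuples contained in a $\|\cdot\|$-ball of radius $r$ can be split into at most $(1+2r/\delta)^{n^2}$ groups, each lying within distance $\delta$ of one of its members.
\end{lemma}

\begin{proof}
Take a maximal $\delta$-separated subfamily and compare volumes in dimension $n(k+1)\le n^2$.
\end{proof}

\begin{lemma}[Transport]\label{lem:transport}
Consider a family of cells of a window, all of which follow the same $k$-simplex at time $t$, and let $\chi\ge1$. The family splits into at most $(4\chi)^{n^2}$ groups with the following property. At every time $t'$ of the window with $\chi(t,t')\le\chi$, the cells of each group follow a common $k$-simplex.
\end{lemma}

\begin{proof}
Let $v$ be the simplex and $\sigma$ its thickness. For each cell $C$ choose a tuple $u^C$ of points of $C(t)$ with $\|u^C-v\|\le\eps\sigma$. By \eqref{eq:thick}, $\sigma(u^C)\ge(1-\eps)\sigma$. Apply Lemma~\ref{lem:group} with $r=\eps\sigma$ and $\delta=\eps(1-\eps)\sigma/\chi$. There are at most $(4\chi)^{n^2}$ groups.

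Let $u$ be the distinguished tuple of a group and let $T=H_{t,t'}$. The tuple $u$ lies in one cell, so $T$ is affine on its hull. For every $C$ in the group, \eqref{eq:thick} gives
\[
\|Tu^C-Tu\|\le\Lip(T)\,\delta\le\frac{\eps(1-\eps)\sigma}{\Lip(T^{-1})}\le\eps\,\sigma(Tu).
\]
Thus $C(t')$ follows $Tu$.
\end{proof}

\section{The upper bound: cells of a well-conditioned chain}
\label{sec:upper}

\begin{theorem}[Cell count]\label{thm:upper}
Consider a chain of length $L$ in $\R^n$ with $q\ge1$ hinges. Suppose that, for some $K\ge1$ and $\theta\ge0$,
\[
\chi(a,b)\le K\,2^{\theta(b-a)}\qquad(0\le a\le b\le L).
\]
Put $m=\lceil\log L\rceil$, $\gamma=\log(q+1)$ and $\beta=n^2\log(1000nK)$. Then the number $N$ of cells of $[0,L]$ satisfies
\[
\log N\le\binom mn+(\gamma+2\beta)\binom m{n-1}+(n\gamma+2\beta)\sum_{i=0}^{n-2}\binom mi+2n^3\theta L .
\]
\end{theorem}

Fix such a chain and put $\chi_j=K2^{\theta2^j}$. Let $Y_0(j)$ be the largest number of cells of a window of length at most $2^j$. For $1\le k\le n-1$, let $Y_k(j)$ be the largest number of cells of such a window that follow one $k$-simplex at one time of the window. The maximum is over the window, the time and the simplex.

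We bound $Y_{n-1}$ directly and then descend in $k$.

\subsection{Codimension one}

\begin{lemma}[Linear growth]\label{lem:top}
$Y_{n-1}(j)\le(4\chi_j)^{n^2}(1+q2^j)$.
\end{lemma}

\begin{proof}
Let $[a,b]$ be the window. By Lemma~\ref{lem:transport}, it suffices to bound by $1+q(b-a)$ the size of a group of cells that follow a common $(n-1)$-simplex at every time of the window. The gates of such a simplex are segments. So, by Lemma~\ref{lem:gates}(a), at each time there is a line meeting all the cells of the group.

Let $N_\ell$ be the number of cells of $[a,\ell]$ that occur as initial parts of members of the group. Then $N_a=1$. At a time $\ell<b$, these $N_\ell$ cells cut disjoint open intervals out of the line. The line meets a chamber of $h_\ell$, so it meets each hinge of $h_\ell$ at most once. Removing these points leaves at most $N_\ell+q$ intervals. Each of them lies in one cell of $[a,\ell+1]$, and each member of the group meets one of them. Hence $N_{\ell+1}\le N_\ell+q$.
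\end{proof}

\subsection{Doubling the depth}

\begin{lemma}[Doubling]\label{lem:doubling}
For $0\le k\le n-2$,
\[
Y_k(j+1)\le(1000\,n\,\chi_j)^{n^2}\,Y_k(j)\,Y_{k+1}(j).
\]
\end{lemma}

\begin{proof}
Take a family of cells of a window $[a,b]$ as in the definition of $Y_k(j+1)$. Choose $p\in[a,b]$ with $p-a\le2^j$ and $b-p\le2^j$.

\emph{Step 1 (passing to the middle).} Suppose $k\ge1$. Every time of the window is within $2^j$ of $p$. By Lemma~\ref{lem:transport}, at the cost of a factor $(4\chi_j)^{n^2}$ we may assume that the family follows one $k$-simplex at time $p$. Let $\Pi_0,\dots,\Pi_k$ be its gates. If $k=0$, let $\Pi_0$ be a closed ball large enough to meet every cell at time $p$.

From now on all cells are taken at time $p$. By Lemma~\ref{lem:cells}(ii), each member of the family is $A\cap B$ for a cell $A$ of $[a,p]$ and a cell $B$ of $[p,b]$. Each member meets every $\Pi_i$. A convex set containing a member also follows the simplex, so at most $Y_k(j)$ cells $A$ and at most $Y_k(j)$ cells $B$ occur.

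\emph{Step 2 (charging).} For each cell $D$ that occurs, from either half, put
\[
\rho(D):=\max_i\diam(D\cap\Pi_i).
\]
This number is finite, and it is positive because $D$ is open. Charge the member $A\cap B$ to whichever of $A$ and $B$ has the smaller value of $\rho$, breaking ties arbitrarily. We bound the charge on a cell $A$ of the first half. The argument for the second half is identical.

\emph{Step 3 (one more vertex).} Put $\rho=\rho(A)$ and fix points $z_i\in A\cap\Pi_i$. Let $A\cap B$ be charged to $A$, and choose $b_i\in A\cap B\cap\Pi_i$. Both $b_i$ and $z_i$ lie in $A\cap\Pi_i$, so $|b_i-z_i|\le\rho$.

Since $\rho(B)\ge\rho$, there is an index $s$ with $\diam(B\cap\Pi_s)\ge\rho$. This set contains a point at distance greater than $\rho/3$ from $b_s$. Being convex, it contains a point $b_{k+1}$ at distance exactly $\rho/3$. The tuple $u^B=(b_0,\dots,b_{k+1})$ lies in $B$ and satisfies
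\[
\sigma(u^B)\ge\rho/9,\qquad
\bigl\|u^B-(z_0,\dots,z_k,z_s)\bigr\|\le4\rho/3 .
\]
The first inequality is Lemma~\ref{lem:gates}(b) when $k\ge1$. When $k=0$ the thickness equals $\rho/6$.

\emph{Step 4 (counting).} There are at most $n$ values of $s$. For each of them apply Lemma~\ref{lem:group} to the tuples $u^B$, with $r=4\rho/3$ and $\delta=\eps\rho/9$. This gives at most $(1+96n)^{n^2}$ groups. The distinguished tuple of a group is a $(k+1)$-simplex of thickness at least $\rho/9$, so all the cells $B$ of the group follow it. A group therefore has at most $Y_{k+1}(j)$ members. The charge on $A$ is at most $n(97n)^{n^2}Y_{k+1}(j)$.

Combining the steps,
\[
Y_k(j+1)\le(4\chi_j)^{n^2}\cdot2Y_k(j)\cdot n(97n)^{n^2}Y_{k+1}(j).
\]
The claim follows from $2n\le2^{n^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $1\le d\le n$ put $y_d(j)=\beta+\log Y_{n-d}(j)$, and let $\kappa=n^2\theta$. An arrangement of $q$ hyperplanes has at most $(q+1)^n$ chambers. Together with Lemmas~\ref{lem:top} and \ref{lem:doubling}, this gives
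\[
\begin{gathered}
y_1(j)\le j+\gamma+2\beta+\kappa2^j,\qquad y_d(0)\le n\gamma+\beta,\\
y_d(j+1)\le y_d(j)+y_{d-1}(j)+\kappa2^j\qquad(d\ge2).
\end{gathered}
\]
It follows by induction that
\[
y_d(j)\le\binom jd+(\gamma+2\beta)\binom j{d-1}+(n\gamma+2\beta)\sum_{i=0}^{d-2}\binom ji+d\kappa2^j .
\]
Indeed, this holds for $d=1$ and for $j=0$. The binomial terms propagate by Pascal's rule, and the last term propagates because $d+(d-1)+1=2d$. Take $d=n$ and $j=m$, and use $2^m\le2L$.
\end{proof}

Statement B of the introduction is the case $\theta=0$.

\begin{remark}[Gauge invariance]
Replacing $h_\ell$ by $D_{\ell+1}^{-1}h_\ell D_\ell$, with invertible linear maps $D_\ell$, does not change the number of cells. The hypothesis may therefore be checked in any linear coordinates on the hidden spaces, including the diagonal gauges of \cite{Tankman}.
\end{remark}

\begin{remark}[Injectivity is needed]
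The maps $t\mapsto|t-2^{-\ell}|$, $\ell=1,\dots,L$, are isometries on each piece, and their composition has $2^L$ pieces. Thus it is not enough for the Jacobians to be well conditioned.
\end{remark}

\section{Lower bounds: folds within the budget}
\label{sec:lower}

\subsection{Oscillators}

An \emph{elementary layer} of $\R^d$, $d\ge1$, is a map $x\mapsto x+w(x_i)e_j$, where $w$ is an edge with at most $G$ pieces and $i=j$ is allowed. A \emph{word} is a composition of elementary layers. Its \emph{weight} is the sum of the Lipschitz constants of its edges.

If $\Lip(w)\le\frac12$, the inverse of the layer is elementary, and its edge has Lipschitz constant at most $2\Lip(w)$. For $i\ne j$ that edge is $-w$; for $i=j$ its slopes are $-w'/(1+w')$. Hence, if a word $U$ has weight at most $\delta\le\frac12$, then $U^{-1}$ is a word of the same length and of weight at most $2\delta$, and
\begin{equation}\label{eq:near}
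\Lip_\infty(U-\id)\le e^\delta-1\le2\delta,\qquad
\Lip_\infty(U^{-1}-\id)\le4\delta .
\end{equation}

\begin{definition}[Attainable pair]\label{def:osc}
Put $e_*=e_1$ if $d=1$, and $e_*=e_2$ if $d\ge2$. A pair $(X,T)$ of positive integers is \emph{attainable in dimension $d$} if, for every $\delta>0$, there are a word $U$ on $\R^d$, of length at most $T$ and weight at most $\delta$, and a number $\eta>0$, such that
\[
\bigl\|U(te_1)-te_1-\eta Z_X(t)e_*\bigr\|_\infty\le\delta\eta\qquad(0\le t\le1).
\]
We call $U$ an \emph{oscillator} with tolerance $\delta$ and amplitude $\eta$.
\end{definition}

\begin{lemma}[Starting pairs]\label{lem:base}
The pair $(T(G-1),T)$ is attainable in dimension $1$ for every $T$. The pair $(1,1)$ is attainable in every dimension $d\ge2$.
\end{lemma}

\begin{proof}
For $X=T(G-1)$ the function $Z_X$ has $X-1$ knots in $(0,1)$. On $[0,1]$ it is therefore a sum of $T$ edges $w_1,\dots,w_T$ with at most $G$ pieces each. As $\eta\to0$, the composition of the layers $\id+\eta w_r$ has weight $O(\eta)$ and equals $\id+\eta Z_X+O(\eta^2)$ uniformly on $[0,1]$. For the second claim take $x\mapsto x+\eta x_1e_2$.
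\end{proof}

\begin{lemma}[Multiplication by uncomputing]\label{lem:mult}
Let $d\ge2$. If $(X,T)$ is attainable in dimension $d$ and $(Y,T')$ in dimension $d-1$, then $(XY,2T+T')$ is attainable in dimension $d$.
\end{lemma}

\begin{proof}
Fix $\delta\le\frac12$. First choose an oscillator $S$ for $(Y,T')$ with tolerance $\delta$, and let $\zeta$ be its amplitude. Let it act on the coordinates $x_2,\dots,x_d$. Its input direction is then $e_2$. Its output direction, which we call $e$, is $e_2$ if $d=2$ and $e_3$ otherwise.

Next choose an oscillator $U$ for $(X,T)$ with tolerance $\min\{\delta,\zeta\}$, and let $\eta$ be its amplitude. Put $S_\eta(x)=\eta S(x/\eta)$, which has the same length and weight as $S$. The word
\[
U'=U^{-1}\circ S_\eta\circ U
\]
has length at most $2T+T'$ and weight at most $4\delta$.

Let $t\in[0,1]$, $p=U(te_1)$ and $\Delta=S_\eta(p)-p=\eta(S-\id)(p/\eta)$. The coordinates $2,\dots,d$ of $p/\eta$ are within $\zeta$ of those of $Z_X(t)e_2$. The map $S-\id$ does not depend on the first coordinate and is $2\delta$-Lipschitz. Since $Z_Y\circ Z_X=Z_{XY}$,
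\[
\|\Delta-\eta\zeta Z_{XY}(t)e\|_\infty\le\eta(\delta\zeta+2\delta\zeta)=3\delta\eta\zeta .
\]
In particular $\|\Delta\|_\infty\le3\eta\zeta$. By \eqref{eq:near},
\[
\|U'(te_1)-te_1-\Delta\|_\infty
=\|U^{-1}(p+\Delta)-U^{-1}(p)-\Delta\|_\infty\le12\delta\eta\zeta .
\]
After exchanging the names of the second and third coordinates if $d\ge3$, the word $U'$ is an oscillator with amplitude $\eta\zeta$ and tolerance $15\delta$. As $\delta$ is arbitrary, the lemma follows.
\end{proof}

\begin{proposition}[Iterated oscillators]\label{prop:osc}
For $d\ge1$ and $j\ge0$, the pair
\[
X_d(j)=2^{\binom jd}(G-1)^{\binom j{d-1}},\qquad
T_d(j)=\sum_{i=0}^{d-1}\binom ji2^{j-i}
\]
is attainable in dimension $d$. Moreover $T_d(j)\le\min\{3^j,\ 2^j(j+1)^{d-1}\}$.
\end{proposition}

\begin{proof}
The cases $d=1$ and $j=0$ are Lemma~\ref{lem:base}. For $d\ge2$, Pascal's rule gives
\[
X_d(j+1)=X_d(j)X_{d-1}(j),\qquad T_d(j+1)=2T_d(j)+T_{d-1}(j),
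\]
so Lemma~\ref{lem:mult} supplies the induction step. The bounds on $T_d(j)$ follow from the binomial theorem and from $\sum_{i<d}\binom ji\le(j+1)^{d-1}$.
\end{proof}

\subsection{From oscillations to components}

Many crossings of a line need not belong to different components. We separate them by placing the line along an edge of the cube.

\begin{proposition}\label{prop:folds}
If $(X,L-1)$ is attainable in dimension $n$, then $\Fold_n(L,G,c)>X/2$ for every $0<c\le L/2$.
\end{proposition}

\begin{proof}
Put $\omega=c/(nL)$. Let $U$ be an oscillator with tolerance $\delta=\omega/4$ and amplitude $\eta$, and let
\[
E(x)=x+\omega(x_3+\dots+x_n)e_2,\qquad F(x)=\bigl(U(E(x))\bigr)_2-\eta/2 .
\]
Then $U\circ E\in\Hcal_n(L,G,c)$. For $0\le i\le X$, the value $F(\frac iXe_1)$ is negative if $i$ is even and positive if $i$ is odd.

Let $x=(t,x')\in[0,1]^n$ and $y=E(x)-te_1$. Then $y_2\ge\omega\|x'\|_\infty$ and $\|y\|_\infty\le2\|x'\|_\infty$. By \eqref{eq:near},
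\[
F(x)-F(te_1)\ge y_2-2\delta\|y\|_\infty\ge0 .
\]
Hence $F$ is positive on the whole slice $x_1=i/X$ of the cube whenever $i$ is odd. These slices separate the $\lfloor X/2\rfloor+1$ points $\frac iXe_1$ with $i$ even into different slabs. Each of those slabs contains a zero of $F$ on the first axis.
\end{proof}

\subsection{The contribution of the budget}

\begin{proposition}[Horseshoe]\label{prop:horseshoe}
$\Fold_n(L,G,c)\ge2^{\lfloor c/7\rfloor}$.
\end{proposition}

\begin{proof}
We may assume $r:=\lfloor c/7\rfloor\ge1$, and we work on $[-1,1]^n$. Put $f(t)=6|t|-3$ and define
\[
\xi_{-1}=x_2,\qquad\xi_0=x_1,\qquad\xi_{i+1}=f(\xi_i)-\xi_{i-1}.
\]
Suppose two coordinates hold $\xi_{i-1}$ and $\xi_i$, up to fixed signs. As $f$ is even, adding $\pm f$ of the second to the first replaces $\xi_{i-1}$ by $\xi_{i+1}$, again up to a fixed sign. This shear is a composition of $\lceil6L/c\rceil\le7L/c$ equal shears that satisfy the budget. Thus $\xi_r=P\circ H$ for some $H\in\Hcal_n(L,G,c)$ and some linear $P$.

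If $|\xi_i|>1$ and $|\xi_i|\ge|\xi_{i-1}|$, then $\xi_{i+1}\ge5|\xi_i|-3>|\xi_i|$. So at a point of the cube where $\xi_r=0$, all of $\xi_{-1},\dots,\xi_r$ lie in $[-1,1]$. Consequently $6|\xi_i|=3+\xi_{i+1}+\xi_{i-1}\ge1$ for $0\le i<r$, and the signs of $\xi_0,\dots,\xi_{r-1}$ are constant on each component of the level set.

Every sign vector $s\in\{\pm1\}^r$ occurs. Set $\xi_{-1}=\xi_r=0$. The equations
\[
\xi_i=s_i\,(3+\xi_{i+1}+\xi_{i-1})/6,\qquad0\le i<r,
\]
describe the fixed point of a contraction of $[-1,1]^r$, and that fixed point has signs $s$.
\end{proof}

\section{The growth law and its consequences}
\label{sec:law}

\begin{theorem}[Growth law]\label{thm:law}
For each $n\ge2$ there are constants $C$ and $L_0$ such that the following holds. Let $L\ge L_0$, $G\ge2$ and $0<c\le L/2$, and put
\[
\lambda=\log L,\qquad\Lambda=\frac{\lambda^n}{n!}+\frac{\lambda^{n-1}}{(n-1)!}\log G .
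\]
Then
\[
\max\Bigl\{\Bigl(1-\frac{C\log\lambda}{\lambda}\Bigr)\Lambda,\ \Bigl\lfloor\frac c7\Bigr\rfloor\Bigr\}
\le\log\Fold_n\le\log\Reg_n
\le\Bigl(1+\frac C\lambda\Bigr)\Lambda+10n^3c .
\]
\end{theorem}

\begin{proof}[Proof of the upper bound]
Each knot of each edge defines a hinge, so a network of the class is a chain with $q=n^2(G-1)$ hinges. Passing from the maximum norm to the Euclidean norm multiplies a Lipschitz constant by at most $\sqrt n$. By \eqref{eq:bilip}, Theorem~\ref{thm:upper} therefore applies with $K=n$ and $\theta=5c/L$. Here $\gamma\le\log G+2\log n$, and $\beta$ depends only on $n$. The closed cells cover $\R^n$, so
\[
\log\Reg_n\le\Lambda+O_n(\lambda^{n-1}+\lambda^{n-2}\log G)+10n^3c .
\]
The middle term is $O_n(\Lambda/\lambda)$.
\end{proof}

\begin{proof}[Proof of the lower bound]
Take $j=\lfloor\lambda-n\log\lambda\rfloor$ in Proposition~\ref{prop:osc}. For large $L$ we have $1\le j+1\le\lambda$. Since $\log(G-1)\ge\log G-1$, we obtain
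\begin{equation}\label{eq:choice}
T_n(j)\le\frac L\lambda\le\frac L2,\qquad
\log X_n(j)\ge\Bigl(1-O_n\Bigl(\frac{\log\lambda}{\lambda}\Bigr)\Bigr)\Lambda .
\end{equation}
Now apply Propositions~\ref{prop:folds} and \ref{prop:horseshoe}, and \eqref{eq:FR}.
\end{proof}

\begin{corollary}[Scaling of the branches]
Fix $n$ and $G$, and bound the branches by $\frac12L^{-\alpha}$. For $0\le\alpha<1$, both $\log\Fold_n$ and $\log\Reg_n$ have order $L^{1-\alpha}$. For every $\alpha\ge1$, both are asymptotic to $(\log L)^n/n!$.
\end{corollary}

\begin{proof}
Take $c=\frac12L^{1-\alpha}$.
\end{proof}

\begin{corollary}[Logarithmic width is the threshold]
Fix $G$ and $c$, and let $n\ge2$ depend on $L$. If $n=o(\log L)$, then $\log\Reg_n\le L^{o(1)}$. If $n\ge\alpha\log L$ for a fixed $\alpha>0$, then $\log\Fold_n\ge L^{\alpha'}$ for some $\alpha'>0$ and all large $L$.
\end{corollary}

\begin{proof}
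Theorem~\ref{thm:upper} is explicit in $n$. For $n\le m$ it gives
\[
\log\Reg_n\le n^{O(1)}\sum_{i\le n}\binom mi\le n^{O(1)}(em/n)^n,
\]
which is $2^{o(m)}$ when $n=o(m)$.

For the second claim let $j=\lfloor\log_3(L-1)\rfloor$ and $d=\min\{n,\lfloor j/2\rfloor\}$, so that $T_d(j)\le L-1$. Unused coordinates do not change the number of components. Propositions~\ref{prop:osc} and \ref{prop:folds} therefore give $\log\Fold_n\ge\log\Fold_d\ge\binom jd-1\ge2^d-1$.
\end{proof}

\begin{corollary}[The cost of removing depth]
Fix $n,G,c$ and an integer $D\ge\lceil\log(n+1)\rceil$. The least width at which ReLU networks with $D$ hidden layers represent exactly all the functions $P\circ H$, with $P$ affine and $H\in\Hcal_n(L,G,c)$, is $2^{\Theta((\log L)^n)}$.
\end{corollary}

\begin{proof}
Hertrich, Basu, Di Summa and Skutella \cite{HBDS} prove that a continuous piecewise linear function on $\R^n$ with $p$ affine pieces is represented by a ReLU network with $\lceil\log(n+1)\rceil$ hidden layers and width $O(p^{2n^2+3n+1})$. Apply this with $p\le\Reg_n$, adding identity layers if necessary.

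Conversely, $D$ hidden layers of width $W$ produce at most $(W+1)^D$ pieces along a line. The function $F$ of Proposition~\ref{prop:folds} has at least $X$ pieces along the first axis, and \eqref{eq:choice} applies.
\end{proof}

\section{A capacity consequence: nearly linear VC dimension}
\label{sec:vc}

Let $\VC_n(L,G,c)$ be the VC dimension of the sets $\{x\in\R^n:P(H(x))>0\}$, with $P$ affine and $H\in\Hcal_n(L,G,c)$.

\begin{theorem}\label{thm:vc}
Fix $n,G\ge2$. There is a constant $C$ such that, for all large $L$ and all $0<c\le L/2$,
\[
\VC_n(L,G,c)\le C\,L\log L\,\bigl(c+(\log L)^n\bigr).
\]
For each fixed $c>0$ and all large $L$, also $\VC_n(L,G,c)\ge L(\log L)^n/C$.
\end{theorem}

We use Warren's bound in the following weak form \cite{Warren,GJ}: $S\ge1$ real polynomials of degree at most $D\ge1$ in $W$ variables realise at most $(8eDS)^W$ sign vectors in $\{-,0,+\}^S$.

\begin{proof}[Proof of the upper bound]
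Implied constants depend on $n$ and $G$. Write each edge as
\[
g_0+g_0't+\sum_{r=1}^{G-1}g_r(t-\tau_r)_+ .
\]
Together with $P$, this gives $W=O(L)$ real parameters, and $q=n^2(G-1)$ labelled hinges per layer. By Theorem~\ref{thm:upper} there is a number $N\ge L$, with $\log N=O(c+(\log L)^n)$, such that every window has at most $N$ cells whenever the parameters satisfy the budget.

\emph{Step 1 (testing a pattern).} A \emph{pattern} $s$ on a window assigns a sign $s_\nu\in\{\pm1\}$ to each hinge $\nu$ in it. Replace each term $(t-\tau)_+$ by $t-\tau$ or by $0$, as $s$ prescribes. The argument $t-\tau$ of the hinge $\nu$ becomes an affine function $\phi^s_\nu$ of the input of the window. Its coefficients are polynomials of degree $O(L)$ in the parameters. By induction over the layers, the inputs with pattern $s$ are the solutions of the system $s_\nu\phi^s_\nu(x)>0$.

Homogenise this system by adding a variable $x_0>0$. Its matrix has $O(L)$ rows and $n+1$ columns. By Gordan's alternative, it is infeasible exactly when a nontrivial nonnegative combination of the rows vanishes. Such a combination can be taken on a minimal dependent set of rows, and its coefficients are then given by Cramer's rule. Feasibility is therefore determined by the signs of the minors. These are $L^{O(1)}$ polynomials of degree $O(L)$.

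\emph{Step 2 (counting types).} Call the set of feasible patterns of a window its \emph{type}. For $j=0,\dots,\lceil\log L\rceil$, stage $j$ records the types of all the windows $[i2^j,(i+1)2^j]\cap[0,L]$. At stage $0$ there are $2^q$ candidate patterns per window. Given the outcome of stage $j$, there are at most $N^2$ candidates per window at stage $j+1$, because a feasible pattern is feasible on both halves.

Thus, given the earlier outcomes, each stage is determined by the signs of $N^{O(1)}$ fixed polynomials of degree $O(L)$. By Warren's bound it has at most $N^{O(L)}$ outcomes. Over all parameters satisfying the budget, the window $[0,L]$ therefore has at most $N^{O(L\log L)}$ types.

\emph{Step 3 (counting labellings).} Fix $M$ points and one of these types. Each point satisfies the weak inequalities of some pattern of the type, because the closed cells cover $\R^n$. The affine formula for $P\circ H$ attached to any such pattern gives the true output there. The labels are hence determined by the signs of $O(MNL)$ polynomials of degree $O(L)$. If the points are shattered, it follows that
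\[
2^M\le N^{O(L\log L)}M^{O(L)},
\]
and so $M=O(L\log L\log N)$.
\end{proof}

\begin{proof}[Proof of the lower bound]
By \eqref{eq:choice} there is an attainable pair $(X,T)$ with $T\le L/2$ and $\log X\gtrsim(\log L)^n$. Put
\[
M=\lfloor L/2\rfloor,\qquad\bar\alpha=\frac{\min\{c,1\}}L,\qquad
I=\Bigl\lfloor\log_5\frac{\bar\alpha X}{M}\Bigr\rfloor-1 .
\]
Since $n\ge2$, we have $I\gtrsim(\log L)^n$ for large $L$. We shatter the $MI$ points
\[
\frac{p+5^{-i}}{2M}\,e_1,\qquad0\le p<M,\quad1\le i\le I .
\]

For $p=0,\dots,M-1$, let layer $p$ be $x\mapsto x+\alpha_p(x_1-\tau_p)_+e_1$. Here $\alpha_p\in[0,\bar\alpha]$, and $\tau_p$ is the image of $p/(2M)$ under the earlier layers. The total stretching is at most $e^{1/2}$, so all the points remain in $[0,1]e_1$. After layer $p$ the point with index $(p,i)$ has first coordinate
\[
\tau_p+(1+\alpha_p)u_i,\qquad u_i=\frac{\mu\,5^{-i}}{2M},\qquad\mu=\prod_{p'<p}(1+\alpha_{p'})\ge1 .
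\]
The layers $p+1,\dots,M-1$ do not move it.

Every closed interval of length $5/(2X)$ contains an interval of length $1/(2X)$ on which $Z_X\ge\frac34$, and one on which $Z_X\le\frac14$. As $\alpha_p$ runs over $[0,\bar\alpha]$, the point $(p,I)$ moves a distance $\bar\alpha u_I\ge5/(2X)$. We can therefore impose either inequality at that point by restricting $\alpha_p$ to an interval of length $1/(2Xu_I)$. Over this interval the point $(p,I-1)$ moves a distance $5/(2X)$, so the step can be repeated down to $i=1$.

Choosing $\alpha_0,\dots,\alpha_{M-1}$ in turn, we impose either inequality at each of the $MI$ points. Append an oscillator with tolerance less than $\min\{\frac14,c/L\}$ and amplitude $\eta$, and take $P(x)=x_2-\eta/2$. This realises the chosen labels.
\end{proof}

\section{Further remarks}
\label{sec:remarks}

\paragraph{ReLU residual networks.}
A block $x\mapsto x+V(Wx+b)_++b'$ with $q$ hidden units has at most $q$ hinges. Conversely, an elementary layer with $G$ pieces is such a block with at most $G+1$ units, and its branch has the same Lipschitz constant in the maximum and Euclidean norms. Theorem~\ref{thm:law} therefore holds for blocks with $q\ge3$ units and $c/L$-Lipschitz branches, in either norm, with $q$ in place of $G$.

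\paragraph{Other ways of counting regions.}
The function $F$ of Proposition~\ref{prop:folds} has, in each interval $(i/X,(i+1)/X)$ of the first axis, a zero of one of its nonconstant affine pieces. It therefore uses at least $X$ distinct affine functions. For fixed $c$, the growth law is thus unchanged if one counts maximal connected linear regions or distinct affine maps.

\paragraph{Spline readouts.}
In \cite{Tankman} the readout $P$ is piecewise polynomial, of degree $r$ in each variable, say, on a grid of $G^n$ boxes. Within one closed cell, one box and the cube, a level set is defined by weak polynomial inequalities whose degrees sum to at most $D=Lq+4n+2nr$. Such a set has at most $\frac12(2+D)(1+D)^{n-1}$ components \cite[Theorem~3]{Milnor}. This adds $O_{n,r}(\log(LG))$ to the logarithm of the fold count. Hence the bounds on $\Fold_n$ in Theorem~\ref{thm:law} hold for continuous readouts of this kind too, with $C$ depending also on $r$.

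\paragraph{Smooth edges.}
Convolving an edge with a narrow B-spline density of degree $r-2$ gives a $C^{r-1}$ spline of degree $r$ with at most $r(G-1)$ knots. The Lipschitz constant does not increase, and the edge changes uniformly little. Proposition~\ref{prop:folds} separates the components by strict inequalities on compact sets, so they survive this change. The quasi-polynomial lower bound therefore holds for smooth splines of every degree with free knots.

\paragraph{Amplitudes.}
Our counts are exact and include features of every size. The folds constructed at a fixed budget are necessarily small, since $X$ oscillations of an $e^c$-Lipschitz function on a unit segment have average amplitude at most $e^c/X$. The lower bounds imply no separation at a fixed approximation accuracy. For the same reason, the upper bounds could not have been obtained from the Lipschitz constant alone.

\section{Open problems}
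\label{sec:open}

\begin{problem}[Higher degree]
Is the fold count subexponential in $L$, at a fixed budget, for quadratic or cubic edges? The cells are then curved, and Lemma~\ref{lem:gates} does not apply.
\end{problem}

\begin{problem}[Lower-order terms]
For fixed $n,G,c$, the difference $\log\Reg_n-(\log L)^n/n!$ lies between $-O((\log L)^{n-1}\log\log L)$ and $O((\log L)^{n-1})$. What is its order? Can the factor $\log L$ between the two bounds of Theorem~\ref{thm:vc} be removed?
\end{problem}

\begin{thebibliography}{99}

\bibitem{BHLM} P.~L. Bartlett, N.~Harvey, C.~Liaw, A.~Mehrabian, Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks, \emph{J. Mach. Learn. Res.} 20 (2019).

\bibitem{Behrmann} J.~Behrmann, W.~Grathwohl, R.~T.~Q. Chen, D.~Duvenaud, J.-H. Jacobsen, Invertible residual networks, \emph{ICML}, 2019.

\bibitem{Bennett} C.~H. Bennett, Time/space trade-offs for reversible computation, \emph{SIAM J. Comput.} 18 (1989), 766--776.

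\bibitem{deBerg} M.~de Berg, A.~F. van der Stappen, J.~Vleugels, M.~J. Katz, Realistic input models for geometric algorithms, \emph{Algorithmica} 34 (2002).

\bibitem{Buzzi} J.~Buzzi, Piecewise isometries have zero topological entropy, \emph{Ergodic Theory Dynam. Systems} 21 (2001).

\bibitem{Carstensen} P.~J. Carstensen, \emph{The complexity of some problems in parametric linear and combinatorial programming}, PhD thesis, University of Michigan, 1983.

\bibitem{DHP} R.~DeVore, B.~Hanin, G.~Petrova, Neural network approximation, \emph{Acta Numerica} 30 (2021).

\bibitem{GJ} P.~W. Goldberg, M.~R. Jerrum, Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers, \emph{Machine Learning} 18 (1995).

\bibitem{Gusfield} D.~Gusfield, \emph{Sensitivity analysis for combinatorial optimization}, PhD thesis, University of California, Berkeley, 1980.

\bibitem{HaninRolnick} B.~Hanin, D.~Rolnick, Deep ReLU networks have surprisingly few activation patterns, \emph{NeurIPS}, 2019.

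\bibitem{HBDS} C.~Hertrich, A.~Basu, M.~Di Summa, M.~Skutella, Towards lower bounds on the depth of ReLU neural networks, \emph{SIAM J. Discrete Math.} 37 (2023); arXiv:2105.14835.

\bibitem{Knill} E.~Knill, An analysis of Bennett's pebble game, arXiv:math/9508218, 1995.

\bibitem{KR} B.~Kruglikov, M.~Rypdal, Entropy via multiplicity, \emph{Discrete Contin. Dyn. Syst.} 16 (2006); arXiv:math/0505019.

\bibitem{Lozi} R.~Lozi, Un attracteur \'etrange (?) du type attracteur de H\'enon, \emph{J. Phys. Colloques} 39 (1978).

\bibitem{Milnor} J.~Milnor, On the Betti numbers of real varieties, \emph{Proc. Amer. Math. Soc.} 15 (1964), 275--280.

\bibitem{Montufar} G.~Mont\'ufar, R.~Pascanu, K.~Cho, Y.~Bengio, On the number of linear regions of deep neural networks, \emph{NIPS}, 2014.

\bibitem{Serra} T.~Serra, C.~Tjandraatmadja, S.~Ramalingam, Bounding and counting linear regions of deep neural networks, \emph{ICML}, 2018.

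\bibitem{Tankman} A.~Tankman, Stability-constrained approximation in spline KANs: exact layer balancing and budget-compatible saturation, arXiv:2609.17619, 2026.

\bibitem{Telgarsky} M.~Telgarsky, Benefits of depth in neural networks, \emph{COLT}, 2016.

\bibitem{Warren} H.~E. Warren, Lower bounds for approximation by nonlinear manifolds, \emph{Trans. Amer. Math. Soc.} 133 (1968), 167--178.

\end{thebibliography}

\end{document}
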